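\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Proof for Uniformly Conservative Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that must protect every episode cannot always follow an optimistic
policy to the end. \citet{xu} address this by assembling each optimistic
rollout from several episodes. We give a short, self-contained proof of their
regret theorem. Its main step counts the rollouts that need more than one
episode, using Markov's inequality and one deterministic sum of bonuses. The
regret theorem for UCBVI is not needed. We obtain the stated bound, with a
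smaller constant, for every exploration budget that can be exhausted, and the
rate $\tilde O(H^3\sqrt{SAT})$ for all budgets. An example shows that the
explicit bound cannot hold for arbitrarily large budgets.
\end{abstract}

\section{INTRODUCTION}

When an episode of reinforcement learning is the treatment of one patient, a
guarantee on average performance is not enough. Conservative
exploration~\citep{garcelon} limits the loss against a fixed baseline, summed
over episodes. \emph{Uniformly} conservative exploration~\citep{xu} limits the
loss in each episode to a budget $\eta$, and measures it against a baseline
that is retrained on all available data.

The algorithm of \citet{xu} pauses its optimistic policy when the budget runs
low, and resumes when a later episode reaches the same state. The episodes
that produce one full optimistic rollout form a \emph{meta-episode}. For $S$
states, $A$ actions, horizon $H$, $T$ steps and a logarithmic factor $L$,
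their main theorem (Theorem 4.3 there) states that the regret satisfies
\begin{equation}\label{eq:source}
\rho\le 20HL\sqrt{SAT}+250H^2S^2AL^2+\frac{960H^3S}{\eta}\sqrt{2ALT},
\end{equation}
and that $\rho=\tilde O(H^3\sqrt{SAT})$. Their proof, the only one we know,
takes the first two terms from the analysis of UCBVI~\citep{azar}. For the
third, it sorts the episodes into three classes and bounds the length of each
meta-episode by the budget spent in it.

We ask only whether the \emph{first} episode of a meta-episode runs out of
budget. Bonuses below a threshold of order $\eta/H^2$ are too small to cause
this. The total amount by which bonuses exceed the threshold is bounded by a
single integral. Hence few meta-episodes are interrupted, and a crude bound on
their length suffices. The same integral, at another threshold, replaces the
UCBVI analysis. This proves the $\tilde O$ bound for all $\eta$, and
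\eqref{eq:source} for $\eta\le6\sqrt H$. One more lemma extends
\eqref{eq:source} to $\eta\le 2H^2$.

Two points about scope should be stated at the outset. First, for
$\eta\ge2H^2$ the budget can never run out, and \eqref{eq:source} can fail as
$\eta\to\infty$ (Appendix~\ref{app:disc}), so an upper limit on $\eta$ is
necessary. Second, we make explicit two conventions that the original analysis
needs but its displayed formulas omit: value estimates are truncated, and a
resumed policy keeps its own step counter (Section~\ref{sec:alg}).

In summary:
\begin{itemize}
\item We prove the exploration and regret guarantees with Hoeffding's
inequality as the only concentration tool.
\item We show that the last term of \eqref{eq:source} suffices by itself
whenever the budget can run out.
\item We find that the constraint costs only an additive term logarithmic in
$T$.
\end{itemize}

\section{PROBLEM FORMULATION}

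\textbf{Preliminaries.}
The MDP has $S$ states, $A$ actions, transitions $P(\cdot\mid s,a)$,
deterministic rewards $R(s,a)\in[0,1]$, horizon $H\ge2$ and a fixed initial
state $s_1$. There are $N$ episodes, each giving $H$ observations
$(s_t,a_t,r_t,s_{t+1})$, and $T=HN$. Let $\Pi$ be the set of deterministic
policies $\pi=(\pi_t)_{t\in[H]}$. Their value functions are $V^\pi_t$ and
$Q^\pi_t$, and $V^*_t$ is the optimal value. All value functions vanish at
step $H+1$. We write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$ and
$x_+=\max\{x,0\}$.

\medskip\noindent\textbf{Regret.}
Let $\E_k$ denote expectation given the episodes before episode $k$. The
regret of episode $k$ is $\rho_k=V_1^*(s_1)-\E_k\sum_tr_t\in[0,H]$, and
$\rho=\E\sum_{k\le N}\rho_k$. If the functions $f_t$ are known at the start of
episode $k$ and $f_{H+1}=0$, telescoping gives
\begin{equation}\label{eq:tele}
\rho_k=V_1^*(s_1)-f_1(s_1)
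+\E_k\sum_{t=1}^H\big(f_t(s_t)-r_t-f_{t+1}(s_{t+1})\big).
\end{equation}

\noindent\textbf{Uniformly conservative exploration.}
Fix $\eta>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, all
$N$ episodes must satisfy
\begin{equation}\label{eq:safe}
\sum_{t=1}^H\big(V_t^{\bar\pi}(s_t)-Q_t^{\bar\pi}(s_t,a_t)\big)_+\le\eta,
\end{equation}
where $\bar\pi$ is the baseline of that episode. We call the summands
\emph{deficits}.

\medskip\noindent\textbf{Assumptions.}
We use the two assumptions of \citet{xu} throughout.
\begin{assumption}\label{as:erg}\rm
Under every $\pi\in\Pi$, the expected number of steps to go from any state to
any other is at most $H/2$.
\end{assumption}
\begin{assumption}\label{as:gap}\rm
$V_t^\pi(s)-Q_t^\pi(s,a)\le\eta/2$ for all $\pi\in\Pi$ and all $t,s,a$.
\end{assumption}
Assumption~\ref{as:erg} implies $S\le H$. Indeed, the times at which the other
$S-1$ states are first reached from $s_1$ are distinct positive integers, so
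$S(S-1)/2\le(S-1)H/2$.

\section{ALGORITHM}\label{sec:alg}

We recall Algorithm 1 of \citet{xu}. It keeps the dataset $U$ of all past
episodes and the dataset $\hat U\subseteq U$ of all completed optimistic
rollouts, called \emph{meta-rollouts}.

\medskip\noindent\textbf{Policy construction.}
For $D\in\{U,\hat U\}$, let $n_D(s,a)$ be the visit count and let
$\hat R_D,\hat P_D$ be the empirical rewards and transitions (zero and uniform
at unvisited pairs). The bonus is
\[
b_D=\frac{\beta}{\sqrt{\max\{1,n_D\}}},\qquad
\beta=4H\sqrt{SL},\qquad L=\log(5SAT/\delta).
\]
Write $b=b_{\hat U}$, so that $b_U\le b$. Before each episode, define
\begin{align*}
\hat Q_t&=\min\{H,\ \hat R_{\hat U}+\hat P_{\hat U}\hat V_{t+1}+b\},
&\hat V_t(s)&=\max_a\hat Q_t(s,a),\\
\bar Q_t&=\max\{0,\ \hat R_U+\hat P_U\bar V_{t+1}-b_U\},
&\bar V_t(s)&=\max_a\bar Q_t(s,a).
\end{align*}
The optimistic policy $\hat\pi$ is greedy for $\hat Q$, and stays fixed during
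a meta-episode. The baseline $\bar\pi$ is greedy for $\bar Q$. Ties are broken
arbitrarily. The optimistic value of the baseline and the \emph{charge} for an
action are
\[
V_t^+(s)=\min\big\{H,\ (\hat R_U+\hat P_UV^+_{t+1}+b_U)(s,\bar\pi_t(s))\big\},
\qquad c_t(s,a)=\big(V_t^+(s)-\bar Q_t(s,a)\big)_+.
\]
All these value estimates and charges lie in $[0,H]$.

\medskip\noindent\textbf{Meta-episodes.}
A meta-episode builds a meta-rollout with states $x_1=s_1,x_2,\dots,x_{H+1}$.
If $x_j$ is the latest state recorded, the next episode runs as follows.
\begin{enumerate}
\item Follow $\bar\pi$ until the current state is $x_j$.
\item While the charges paid in this episode total at most $\eta/2$,
\emph{explore}: at step $t$, play $a=\hat\pi_j(x_j)$, pay $c_t(x_j,a)$, record
the next state as $x_{j+1}$, and increase $j$.
\item Follow $\bar\pi$ for the remaining steps.
\end{enumerate}
The episode that records $x_{H+1}$ is the last of its meta-episode. It may
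remain in phase 2 afterwards, with any actions and the same budget rule, but
those steps are not recorded.

Each $x_{j+1}$ is a fresh draw from $P(\cdot\mid x_j,\hat\pi_j(x_j))$, so the
meta-rollout is distributed as a rollout of $\hat\pi$. The first episode of a
meta-episode explores from step 1, with $j=t$. If it runs out of budget before
recording $x_{H+1}$, the meta-episode is \emph{interrupted}, and we call its
other episodes \emph{follow-ups}.

\medskip\noindent\textbf{Conventions.}
\citet{xu} use one letter for $t$ and $j$. They require the meta-rollout to be
distributed as a rollout of $\hat\pi$, which dictates the index $j$ in
$\hat\pi_j$; the constraint \eqref{eq:safe} dictates the index $t$ in $c_t$.
They also identify the meta-episodes with a run of UCBVI, from which we take
the truncation at $H$ (mirrored at $0$ for $\bar Q$), the terminal step $H+1$
and the absence of discounting. Finally, $L$ always denotes the logarithm in
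the bonus. The expression for $L$ printed in their theorem corresponds to a
particular $\delta$, and we allow any $\delta$.

\section{THEORETICAL GUARANTEES}\label{sec:theory}

Call episode $k\le N$ \emph{good} if, at the start of each of the episodes
$1,\dots,k$, both datasets satisfy
\begin{equation}\label{eq:conf}
\big|(\hat R_D+\hat P_Df)-(R+Pf)\big|\le b_D/4
\qquad\text{for all $f$ with values in $[0,H]$.}
\end{equation}
Whether an episode is good is determined before it starts. The event
$\mathcal E$ that all $N$ episodes are good has probability at least
$1-\delta/(6T)$ (Appendix~\ref{app:event}). We begin with the constraint.

\begin{theorem}\label{thm:safe}
Every good episode satisfies \eqref{eq:safe}. In particular, all $N$ episodes
do on $\mathcal E$.
\end{theorem}
\begin{proof}
We need the usual confidence bounds, proved in Appendix~\ref{app:bounds}.
\begin{lemma}\label{lem:bounds}
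In a good episode, $\bar Q_t\le Q_t^{\bar\pi}$,
$\bar V_t\le V_t^{\bar\pi}\le V_t^+$ and $V_t^*\le\hat V_t$.
\end{lemma}
Thus each deficit is at most the corresponding charge. Baseline steps have no
deficit. The exploring steps before the last one have total charge at most
$\eta/2$, and the last one has deficit at most $\eta/2$ by
Assumption~\ref{as:gap}.
\end{proof}

We now turn to the regret.

\begin{theorem}\label{thm:regret}
Let $\eta_0=\min\{\eta,H^2\}$. Then
\[
\textup{(i)}\quad\rho\le224H^3\sqrt{SALT},
\qquad\qquad
\textup{(ii)}\quad\rho\le\frac{600H^3S}{\eta_0}\sqrt{ALT}.
\]
\end{theorem}
Part (i) is the rate $\tilde O(H^3\sqrt{SAT})$, uniformly in $\eta$. For
$\eta\le2H^2$ we have $\eta_0\ge\eta/2$, so (ii) implies \eqref{eq:source}.
This remains true if the expectation is conditioned on $\mathcal E$, since
$\Pr(\mathcal E)\ge11/12$ and $1200\cdot12/11<960\sqrt2$.

\begin{proof}
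Set
\[
\Gamma=20H^2S^2AL,\qquad \eps=\frac{\eta_0}{20H^2}\le\frac1{20}.
\]
If $T\le\Gamma$, both claims follow from $\rho\le T\le\sqrt{\Gamma T}$, so
assume $T>\Gamma$. Ergodicity gives a crude bound on the length of a
meta-episode (Appendix~\ref{app:wait}).

\begin{lemma}\label{lem:wait}
At the start of any episode, the conditional expected number of episodes left
in the current meta-episode, this one included, is at most
$\kappa=3\min\{H,1/(4\eps)\}$.
\end{lemma}

We may therefore let the algorithm run on, with the same $L$, until $N$
meta-episodes are complete. These contain the first $N$ episodes, and $\sum_m$
denotes a sum over them. In each meta-episode, let $B_t$ be the expected bonus
that $\hat\pi$ has yet to collect:
\[
B_t(s)=(b+PB_{t+1})(s,\hat\pi_t(s)),\qquad B_{H+1}=0.
\]
This one quantity controls both the charges and the regret
(Appendix~\ref{app:width}).

\begin{lemma}\label{lem:width}
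In a good episode $k$, we have $\hat V_t-\bar V_t\le\frac52B_t$ and
$c_t(s,\hat\pi_t(s))\le5B_t(s)$. If $k$ is the first episode of its
meta-episode, then also $\rho_k\le\frac52B_1(s_1)$.
\end{lemma}

The bonuses in turn obey a deterministic bound (Appendix~\ref{app:count}).

\begin{lemma}\label{lem:count}
Let $0<\theta\le1$ and $D\in\{U,\hat U\}$. Then
$\sum(b_D(s,a)-\theta)_+\le\Gamma/\theta$, where the sum is over the
observations added to $D$, each with the bonus in force when it was made.
\end{lemma}

Taking $\theta=\sqrt{\Gamma/T}$ gives
$\E\sum_mB_1(s_1)\le\theta T+\Gamma/\theta=2\sqrt{\Gamma T}$. Episodes that
are not good contribute at most $T\Pr(\mathcal E^c)\le1$ to $\rho$. Allow each
good episode a regret of $\frac52B_1(s_1)$, a number fixed at the start of its
meta-episode. By Lemmas~\ref{lem:wait} and~\ref{lem:width},
\begin{equation}\label{eq:main}
\rho\le1+5\kappa\sqrt{\Gamma T}+X,\qquad\text{where}\quad
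X=\E\sum_{\text{good follow-ups }k}\big(\rho_k-\tfrac52B_1(s_1)\big).
\end{equation}

The main step is to bound the number $K$ of interrupted meta-episodes whose
first episode is good. Define $B'_t$ like $B_t$, with $(b-\eps)_+$ in place of
$b$, so that $B_t\le H\eps+B'_t$. Since $j=t$ in a first episode,
Lemma~\ref{lem:width} shows that each meta-episode counted by $K$ satisfies
\[
10H^2\eps\le\frac\eta2<5\sum_{j=1}^HB_j(x_j)\le5H^2\eps+5\sum_{j=1}^HB'_j(x_j).
\]
That is, $\sum_jB'_j(x_j)>H^2\eps$. Each $B'_j(x_j)$ has expectation at most
that of $\sum_{i=1}^H(b(x_i,\hat\pi_i(x_i))-\eps)_+$. Markov's inequality and
Lemma~\ref{lem:count} with $\theta=\eps$ give
\begin{equation}\label{eq:K}
\E K\le\frac{H}{H^2\eps}\cdot\frac\Gamma\eps=\frac{\Gamma}{H\eps^2}.
\end{equation}

By Lemma~\ref{lem:wait}, the expected number of good follow-ups is then at
most $\min\{N,3\Gamma/\eps^2\}\le\sqrt{3\Gamma N}/\eps$. The deficits of each
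total at most $\eta$ by Theorem~\ref{thm:safe}, and trivially at most $H^2$.
Since $V_1^*-V_1^{\bar\pi}\le\hat V_1-\bar V_1$, identity \eqref{eq:tele} with
$f=V^{\bar\pi}$ gives $\rho_k\le\frac52B_1(s_1)+\eta_0$. Hence
$X\le\eta_0\sqrt{3\Gamma N}/\eps\le35H^{3/2}\sqrt{\Gamma T}$, and
\eqref{eq:main} yields
\[
\rho\le(1+15H+35H^{3/2})\sqrt{\Gamma T}\le50H^{3/2}\sqrt{\Gamma T}
\le224H^{5/2}S\sqrt{ALT}.
\]
As $S\le H$, this proves (i). It also proves \eqref{eq:source} for
$\eta\le6\sqrt H$.

For larger budgets it is wasteful to assume that every follow-up loses
$\eta_0$. The follow-ups explore consecutive pieces of one path, so their
losses nearly telescope. In Appendix~\ref{app:large} we deduce the following
from \eqref{eq:K}.

\begin{lemma}\label{lem:large}
$X\le\sqrt{8\Gamma T}/\eps$.
\end{lemma}

Now \eqref{eq:main} gives
$\rho\le(\frac1{20}+\frac{15}4+\sqrt8)\sqrt{\Gamma T}/\eps
\le6.7\sqrt{\Gamma T}/\eps$. This proves (ii), because
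$6.7\cdot20\sqrt{20}<600$.
\end{proof}

If we instead bound the regret of each follow-up by $H$, the same argument
gives
\begin{equation}\label{eq:add}
\rho\le1+5\sqrt{\Gamma T}+\frac{3H\Gamma}{\eps^2}
\le27HS\sqrt{ALT}+\frac{24000H^7S^2AL}{\eta_0^2}.
\end{equation}

\section{CONCLUSION}

The regret of the algorithm of \citet{xu} can be bounded by counting
interruptions, whose expected number is logarithmic in $T$. By \eqref{eq:add},
the budget does not enter the leading term. We have not tried to optimize the
power of $H$ in the additive term.

\appendix

\section{Proofs for Section~\ref{sec:theory}}

\subsection{High probability event}\label{app:event}

At an unvisited pair, the left side of \eqref{eq:conf} is at most
$H+1\le\beta/4$, since $H\ge2$ and $L\ge\log10>9/4$. At a visited pair,
$\hat R_D=R$. Whether a step will enter $D$ is decided before its transition
is drawn, so the successive next states stored for $(s,a)$ can be taken from
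an i.i.d.\ sequence with law $P(\cdot\mid s,a)$.

By the inequality of \citet{hoeffding}, the frequency of an event in $n$
independent trials exceeds its probability by more than $x$ with probability
at most $e^{-2nx^2}$. Apply this with $x=\sqrt{SL/n}$ to both datasets, all
pairs, all $n\le T$ and all $2^S$ sets of states. The total failure
probability is at most
\[
2SAT\,(2e^{-2L})^S\le4SAT\,e^{-2L}\le\delta/(6T).
\]
Otherwise each empirical distribution is within $\sqrt{SL/n}$ of the true one
in total variation, so $|\hat P_Df-Pf|\le H\sqrt{SL/n_D}=b_D/4$.\qed

\subsection{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

Substituting \eqref{eq:conf} into the definitions gives
\begin{align}
\min\{H,\ R+P\hat V_{t+1}+\tfrac34b\}&\le\hat Q_t\le R+P\hat V_{t+1}+\tfrac54b,
\label{eq:up}\\
R+P\bar V_{t+1}-\tfrac54b_U&\le\bar Q_t\le R+P\bar V_{t+1},\label{eq:low}\\
\min\{H,\ R+PV^+_{t+1}\}&\le V_t^+(s)\le R+PV^+_{t+1}+\tfrac54b,\label{eq:plus}
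\end{align}
where \eqref{eq:plus} is evaluated at $(s,\bar\pi_t(s))$. True values are at
most $H$. Backward induction on $t$ therefore gives $V_t^*\le\hat V_t$ from
\eqref{eq:up}, $\bar Q_t\le Q_t^{\bar\pi}$ and $\bar V_t\le V_t^{\bar\pi}$
from \eqref{eq:low}, and $V_t^{\bar\pi}\le V_t^+$ from \eqref{eq:plus}.\qed

\subsection{Proof of Lemma~\ref{lem:wait}}\label{app:wait}

By Assumption~\ref{as:erg} and Markov's inequality, each episode reaches $x_j$
in fewer than $3H/4$ steps with conditional probability at least $1/3$. Such
an episode completes the meta-rollout, or explores for more than $H/4$ steps,
or pays more than $\eta/2$ in charges of at most $H$ each. So if it does not
complete the meta-rollout, it records at least $\max\{1,\eta_0/(4H)\}$ steps.
At most $\min\{H,\lceil4H^2/\eta_0\rceil\}\le\kappa/3$ such episodes are
needed, and the expected wait for each is at most $3$.\qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}

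Let $w_t(s)=\hat V_t(s)-\bar Q_t(s,\hat\pi_t(s))$, which is at least
$\hat V_t(s)-\bar V_t(s)$. By \eqref{eq:up} and \eqref{eq:low},
$w_t(s)\le(\frac52b+Pw_{t+1})(s,\hat\pi_t(s))$. Hence $w_t\le\frac52B_t$,
which gives the first claim.

Next we show $V_t^+-V_t^{\bar\pi}\le2(\hat V_t-V_t^{\bar\pi})$ by backward
induction. This is clear at a state with $\hat V_t(s)=H$. At any other state
the truncation in \eqref{eq:up} is inactive, so evaluating at
$(s,\bar\pi_t(s))$ gives
\[
V_t^+-V_t^{\bar\pi}\le\tfrac54b+P(V^+_{t+1}-V^{\bar\pi}_{t+1})
\le2\big(\tfrac34b+P(\hat V_{t+1}-V^{\bar\pi}_{t+1})\big)
\le2(\hat V_t-V_t^{\bar\pi}).
\]
Adding the nonnegative number $V_t^{\bar\pi}(s)-\bar Q_t(s,\hat\pi_t(s))$
yields $c_t(s,\hat\pi_t(s))\le2w_t(s)\le5B_t(s)$.

Finally, let $f_t=\hat V_t-\frac52B_t$. Then $f_t\le\bar V_t\le V_t^{\bar\pi}$,
and $f_t(s)\le(R+Pf_{t+1})(s,\hat\pi_t(s))$ by \eqref{eq:up}. A first episode
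follows $\hat\pi$ before a stopping time $\tau\le H+1$ and $\bar\pi$ from then
on. Its expected reward is thus at least
$\E_k[\sum_{t<\tau}r_t+f_\tau(s_\tau)]\ge f_1(s_1)
\ge V_1^*(s_1)-\frac52B_1(s_1)$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Each dataset grows in batches of $H$ observations, so the $i$th observation of
a pair is made when its count is at least $i-H$. Each of the $SA$ pairs
therefore contributes at most
\[
H\beta+\int_0^\infty\Big(\frac\beta{\sqrt x}-\theta\Big)_+dx
=H\beta+\frac{\beta^2}\theta\le\frac{20H^2SL}\theta .
\]
Summing over pairs proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:large}}\label{app:large}

We have $\bar V_t=\Phi\bar V_{t+1}$, where
$\Phi f=\max_a(\hat R_U+\hat P_Uf-b_U)_+$ does not depend on $t$. The map
$\Phi$ is monotone and nonexpansive in the supremum norm, and $0\le\Phi0\le1$.
Hence
\begin{equation}\label{eq:lip}
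0\le\bar V_t-\bar V_{t+1}\le1\qquad(t\in[H]).
\end{equation}
The $n$th observation of a pair moves $\hat R_U+\hat P_Uf$ by at most $2H/n$
when $0\le f\le H$, and the bonus of a pair falls by at most $\beta$ in all.
Since $\bar V_u$ is obtained by applying $\Phi$ at most $H$ times, its changes
in supremum norm over the first $N$ episodes sum to at most
\begin{equation}\label{eq:drift}
HSA\big(2H(1+\log T)+\beta\big)\le\Gamma.
\end{equation}

Suppose a good follow-up $k$ explores at the steps $\sigma\le t<\tau$, with
$\sigma=\tau=H+1$ if it never explores. For $u\in[H]$, put
\[
Y_k(u)=\sum_{\sigma\le t<\tau}
\big(\bar V_u(s_t)-\bar V_u(s_{t+1})+1+2b_U(s_t,a_t)\big).
\]
Let $d_k(u)$ be the expectation of $Y_k(u)$ given the history up to
$s_\sigma$, and let $\ell_k=\min\{H,\max_ud_k(u)\}$.

\emph{First, $X\le\E\sum_k\ell_k$.} Apply \eqref{eq:tele} with $f=\bar V$, and
recall that $V_1^*-\bar V_1\le\frac52B_1$. Baseline steps contribute terms of
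nonpositive conditional mean, by \eqref{eq:low}. The exploring steps telescope
to at most $\bar V_\sigma(s_\sigma)-\bar V_\tau(s_\tau)$. This is zero if
$\sigma=H+1$, and otherwise at most $\min\{H,Y_k(\sigma)\}$ by \eqref{eq:lip}.
So its mean given the history up to $s_\sigma$ is at most $\ell_k$.

\emph{Second, $\ell_k^2\le2\sum_ud_k(u)$.} By \eqref{eq:low} and
\eqref{eq:lip}, every action satisfies
$\bar V_u(s)\ge(P\bar V_u-1-2b_U)(s,a)$. So each summand of $Y_k(u)$ has
nonnegative conditional mean, and $d_k\ge0$. The part of $Y_k(u)$ that depends
on $u$ is $\bar V_u(s_\sigma)-\bar V_u(s_\tau)$, so $d_k$ is $1$-Lipschitz by
\eqref{eq:lip}. Listing $[H]$ in order of distance from a maximizer of $d_k$
gives $\sum_ud_k(u)\ge\sum_{i=0}^{H-1}(\ell_k-i)_+\ge\ell_k^2/2$.

\emph{Third, $\E\sum_kd_k(u)\le4\Gamma/\eps^2$ for each $u$.} The good
follow-ups lie in $K$ meta-episodes, each with at most $2H$ exploring steps.
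Within a meta-episode, exploration resumes at the state where it stopped. The
terms $\bar V_u(s_\sigma)-\bar V_u(s_\tau)$ therefore telescope to at most $H$
per meta-episode, apart from the changes in $\bar V_u$ between episodes, which
total at most $\Gamma$ by \eqref{eq:drift}. Using
$b_U\le\eps+(b_U-\eps)_+$ and Lemma~\ref{lem:count} for the other terms,
\[
\sum_kY_k(u)\le HK+\Gamma+2HK(1+2\eps)+2\Gamma/\eps .
\]
By \eqref{eq:K}, the expectation is at most
$(3+6\eps+\eps^2)\Gamma/\eps^2\le4\Gamma/\eps^2$.

There are at most $N$ good follow-ups, so the Cauchy--Schwarz inequality gives
$X\le(N\,\E\sum_k\ell_k^2)^{1/2}\le\sqrt{8NH\Gamma}/\eps$.\qed

\section{Further Discussions}\label{app:disc}

\textbf{Very large budgets.}
The charges of an episode total at most $H^2$, so for $\eta\ge2H^2$ the
algorithm always follows $\hat\pi$. As $\eta\to\infty$, only the first two
terms of \eqref{eq:source} remain. \citet{azar} proved these for a bonus
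without the factor $\sqrt S$, and they fail for the present bonus.

To see this, take a deterministic cycle of $S$ states, with $H=2S$, $N=S^5$
and $L=O(\log S)$. Each state is visited $n=2N$ times. There are two actions,
both moving along the cycle, with rewards $0$ and $\Delta=\beta/(2\sqrt n)$.
Ties go to the worse action. For large $S$ we have $\Delta\le1$, and both
assumptions hold. Suppose the worse action is used fewer than $n/4$ times at
some state, and consider the last episode that uses the better action there.
The better action then has count at least $3n/4-2\ge n/2$. The worse action
has a strictly smaller $\hat Q$-value, so it has been tried and its value is
not truncated. Comparing the two values gives
$\Delta+\beta\sqrt{2/n}>2\beta/\sqrt n$, which is false. Hence
$\rho\ge Sn\Delta/4=S^5\sqrt{2L}$, whereas the first two terms of
\eqref{eq:source} are $O(S^{9/2}L+S^4L^2)$.

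\medskip\noindent\textbf{The step counter.}
If $\hat\pi_j$ is replaced by $\hat\pi_t$ in Section~\ref{sec:alg}, the regret
can be linear. Take one state, $H=4$, $\eta=2$, and three actions with rewards
$0,\frac12,1$. Let $\hat\pi$ break ties toward the first action and $\bar\pi$
toward the second. While the third action is untried, $\bar\pi$ always plays
the second, and $\hat Q_t\equiv H$ for $t\le3$. Exploration starts at step 1
and plays the first action, at a charge of at least $\frac12$ per step. It
therefore stops before step 4, and the best action is never tried.

\medskip\noindent\textbf{Related work.}
The algorithm, the confidence bounds behind Theorem~\ref{thm:safe} and the
hitting-time argument in Lemma~\ref{lem:wait} are due to \citet{xu}. Identity
\eqref{eq:tele} is the performance difference argument of \citet{kakade}. The
confidence sets follow \citet{weissman} and \citet{jaksch}, and summing
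bonuses by visit count is standard~\citep{jaksch,azar}. The recursion for the
gap between upper and lower values appears in \citet{dann} and
\citet{zanette}, and in Lemma 4.6 of \citet{xu}. Discarding bonuses below a
threshold is a form of the clipping technique of \citet{simchowitz}. Counting
the rounds in which a conservative constraint binds goes back to \citet{wu}
and \citet{kazerouni}. The closest result to \eqref{eq:add} is that of
\citet{li}, who obtain an additive cost for different algorithms, with a fixed
baseline and a constraint on the expected return of each episode.

\end{document}
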